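# Simulated Annealing, the Price of Slow Cooling and the Longest Common Subsequence Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A high initial temperature and slow cooling are usually expected to buy better solutions with more time. We ask how much worse they can make the solution. We study standard Simulated Annealing (random start, 1-bit mutation, geometric cooling) on the Longest Common Subsequence Problem for two strings with the fitness function $f_{\rm lcs}$.

Let $n$ be the length of the shorter string and $T_0$ the initial temperature, and let the temperature fall by a factor $e$ every $n\tau$ iterations. Put $D=2+\min\{1,T_0\}\ln(e+\min\{n,\tau\})$. For all $T_0\le 2^n$ and $\tau\le e^{\sqrt n}$ we prove that the worst-case approximation ratio is $\Theta(\sqrt D)$ over arbitrary alphabets and $\Theta(\log D)$ over the binary alphabet. Thus $T_0=1$ and the cooldown factor $1-n^{-2}$ give the ratios $\Theta(\sqrt{\log n})$ and $\Theta(\log\log n)$, while fast cooling gives a constant ratio.

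**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Simulated Annealing, Approximation Ratio, Cooling Schedule, Longest Common Subsequence Problem

## 1. INTRODUCTION

Simulated Annealing is widely used, and several theorems support the advice to cool slowly. Sufficiently slow logarithmic cooling converges to an optimum [4]. On Minimum Spanning Trees, geometric cooling can beat every fixed temperature [10] and yields an approximation scheme [2]. In experiments on longest increasing subsequences, annealing succeeds where a sudden quench fails [3]. On the other hand, a decreasing temperature is not always the best choice [5], and some independent set instances defeat every schedule [1].

For the Longest Common Subsequence Problem, Jansen and Weyland [6] analysed evolutionary algorithms with the coding of [8], and Jansen and Zarges [7] considered another mutation operator. The closest work is that of Weyland [11]. He classifies the parameter settings of Simulated Annealing and shows that none of the usable ones efficiently guarantees a $(2-\varepsilon)$-approximation. This holds even for the idealised fitness function $f_{\rm lcs}$ of [6]. He gives no upper bound and suspects that $2-\varepsilon$ is not tight.

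We ask whether annealing can itself be the cause of a bad result, and how large the damage can be. The function $f_{\rm lcs}$ is well suited to this question. For two strings, a random initial solution contains half of an optimal solution on average, and improving moves never shorten the longest common subsequence it contains. Any further loss is therefore due to accepted worsenings.

We determine this loss up to constant factors, for two strings and $f_{\rm lcs}$, as a function of both parameters. With $D$ as in the abstract, the worst-case ratios are as follows.

| Alphabet | Upper bound (all $T_0,\tau$) | Lower bound ($T_0\le2^n$, $\tau\le e^{\sqrt n}$) |
|---|---|---|
| arbitrary | $O(\sqrt D)$ | $\Omega(\sqrt D)$ |
| two letters | $O(\log D)$ | $\Omega(\log D)$ |
| fixed size $\sigma\ge3$ | $O(\log^{\sigma-1}D)$ | $\Omega(\log D)$ |

The lower bounds concern the best solution of an infinitely long run. Their instances depend on the parameters, unlike those of [11].

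The upper bounds need no mixing assumption. Guarantees without mixing were obtained for other problems, at a fixed temperature, in [9]. Our proof compares the algorithm with an evolving product distribution, an idea taken from the relative entropy method [12]. In the lower bounds, long runs of one letter play a role similar to the blown-up vertices of [1].

Sections 2 and 3 define the algorithm and the problem. Section 4 treats arbitrary alphabets and Section 5 fixed alphabets. We close with open questions.

## 2. THE ALGORITHM AND ITS PARAMETERS

We use the algorithm of [11] without a stopping criterion.

*Definition 1.* **Simulated Annealing.** The parameters are $T_0>0$ and $0<\alpha<1$, and $f:\{0,1\}^n\to\mathbb R$ is to be maximised, where $n\ge2$. Put $\beta_t=1/(T_0\alpha^t)$.

1. Choose $x_0$ uniformly at random.
2. For $t=0,1,\dots$, obtain $y$ from $x_t$ by flipping a uniformly chosen bit. Set $x_{t+1}=y$ with probability $\min\{1,e^{\beta_t(f(y)-f(x_t))}\}$, and $x_{t+1}=x_t$ otherwise.

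We write $p_t=e^{-\beta_t}$ and
$$\tau=\frac1{n\ln(1/\alpha)},\qquad \Lambda=\ln(e+\min\{n,\tau\}),\qquad a=\max\{1,\beta_0\},\qquad D=2+\frac\Lambda a .$$
Then $\beta_t=\beta_0e^{t/(n\tau)}$. Once $\beta_t\ge1$, it grows by at least $1/(n\tau)$ per iteration. Summing a geometric series gives
$$\frac1n\sum_{t:\,\beta_t\ge s}p_t\le(\tau+1)e^{-s}\qquad(s\ge1).\tag{1}$$

## 3. THE PROBLEM AND THE FITNESS FUNCTION

An instance consists of strings $A$ and $B$ with $n=|A|\le|B|$. Let $\mathrm{OPT}$ be the length of a longest common subsequence. We assume $\mathrm{OPT}\ge1$. A bit string $x$ selects a subsequence of $A$ of length $|x|$, the number of ones in $x$. For a set $I$ of positions, $|x_I|$ counts the ones in $I$.

*Definition 2.* **Fitness function** [6, 11]. Let $r(x)$ be the length of a longest common subsequence of $B$ and the string selected by $x$. Then
$$f_{\rm lcs}(x)=2r(x)-|x|.$$

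We call a bit flip an *insertion* or a *deletion* according to its direction. It is *pivotal* if it changes $r$, and *free* otherwise. Every flip changes the fitness by exactly 1, so the acceptance probabilities are:

| | insertion | deletion |
|---|---|---|
| pivotal | $1$ | $p_t$ |
| free | $p_t$ | $1$ |

At most $r(x)$ deletions from $x$ are pivotal, because each must hit a fixed common subsequence of length $r(x)$ contained in $x$.

By (1), almost surely only finitely many worsenings are accepted, so the run settles in a local optimum $x_\infty$. All deletions from it are pivotal, so it represents a common subsequence. It is nonempty because $\mathrm{OPT}\ge1$. We write $r_\infty\ge1$ for its length.

The *approximation ratio* on an instance is $\mathrm{OPT}$ divided by the expected length of the longest common subsequence ever visited. This length lies between $r_\infty$ and $\max_tf_{\rm lcs}(x_t)$. We bound the former from below and the latter from above, so our results hold for all three measures of quality.

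## 4. TIGHT PERFORMANCE BOUNDS

We begin with two tools. In both, $I$ is a set of $m$ positions and $U_t=|(x_t)_I|$. The first says that large sets stay well occupied on every instance.

**LEMMA 1.** *Let $m\le n/2$, and let $0<p\le1$ satisfy $p\le p_s$ for all $s<t$. Then $\mathrm{Prob}(U_t=0)\le(1+p)^{-m}$. For integers $K\ge1$ and $0\le T\le t$, the probability that $U<K$ at some time in $[t-T,t]$ is at most $(1+TK/n)\,2^Ke^{-pm/4}$.*

PROOF. For $J\subseteq I$ let $q_s(J)$ be the probability that $x_s$ vanishes on $J$. Insertions are accepted with probability at least $p$, so
$$q_{s+1}(J)\le\Big(1-\frac{|J|p}n\Big)q_s(J)+\frac1n\sum_{i\in J}\big(q_s(J\setminus\{i\})-q_s(J)\big).$$
The total coefficient of $q_s(J)$ is $1-|J|(1+p)/n\ge0$. Induction from $q_0(J)=2^{-|J|}$ gives $q_s(J)\le(1+p)^{-|J|}$ for $s\le t$. Hence
$$\mathrm E\,2^{-U_s}=2^{-m}\sum_{J\subseteq I}q_s(J)\le\Big(1-\frac p{2(1+p)}\Big)^m\le e^{-pm/4},$$
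and $\mathrm{Prob}(U_s\le K)\le2^Ke^{-pm/4}$. If $U<K$ somewhere in the interval, then either this holds at its start or a deletion occurs from $U=K$. Such a deletion is proposed with probability $K/n$. A union bound finishes the proof. □

The second tool collects standard random walk estimates. The *level* of a flip in $I$ is the larger of the values of $U$ before and after it.

**LEMMA 2.** *Observe the run from a stopping time at which $\beta_t\ge s\ge1$ until a later, possibly infinite, stopping time. Let $\lambda\ge me^{-s}$. The hypotheses below refer to the flips in $I$ available during the observation.*

*(a) Suppose that $\beta_t\le s+1$ and that all pivotal flips have levels in a fixed set of size $b$. Then the expected number of iterations until $U=0$ or the observation ends is at most $nm\,e^{\lambda+2b(s+1)}$.*

*(b) Suppose that $U$ starts at 0 and that flips of level at most $K$ are free. Then $U$ reaches $K$ with probability at most $(\tau+1)K(e\lambda/K)^K$.*

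*(c) Suppose that $m\ge n/2$, that $U$ starts at $K$ or above, where $1\le d\le K\le n/4$, and that flips with levels in $(K-d,K]$ are pivotal. Then $U$ reaches $K-d$ with probability at most $(\tau+1)K(4K/n)^{d-1}$.*

PROOF. (a) Let $q_l=e^{s+1}$ for the $b$ special levels and $q_l=1$ otherwise. From $U=l$ the walk moves down with probability at least $l/(nq_l)$ and up with probability at most $\lambda q_{l+1}/n$. Define $d_{m+1}=0$ and $d_l=(q_l/l)(1+\lambda q_{l+1}d_{l+1})$. Then $\sum_{l=1}^{U}d_l$ has drift at most $-1/n$ while $U>0$. Unrolling the recursion gives $d_l\le e^{2b(s+1)}\sum_i\lambda^i/i!$. The claim follows by optional stopping.

(b) Let $g(U)=\sum_{l=0}^{U-1}l!/\lambda^l$. For $0<U<K$ the walk moves down with probability $U/n$ and up with probability at most $\lambda/n$, so the drift of $g$ is at most 0. At $U=0$ it is $mp_t/n$. By (1) the hitting probability is at most $\lambda(\tau+1)/g(K)\le(\tau+1)K\lambda^K/K!$.

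(c) Let $g(U)=\sum_{0\le i<K-U}(n/4K)^i$. For $K-d<U<K$ the walk moves up with probability at least $1/4$ and down with probability at most $K/n$, so the drift is at most 0. It is $Kp_t/n$ at $U=K$ and 0 above. Use (1) as before. □

We turn to the upper bound. For $\beta>0$ let $t(\beta)$ be the first $t$ with $\beta_t\ge\beta$, and put
$$R(\beta)=\mathrm E\,r(x_{t(\beta)}),\qquad W(\beta)=\int_0^\beta R(s)\,ds .$$
The next lemma says that $R$ never falls much below half of its own running average.

**LEMMA 3.** *For every $\beta>0$,*
$$W(\beta)\le1+2\beta R(\beta).\tag{2}$$
*If a set $I$ and a number $h\ge0$ satisfy $r(x)\le|x_I|+h$ for all $x$, then for every $z\ge0$,*
$$W(\beta)\le1+|I|e^{-z}+(\beta+z)R(\beta)+\beta h.\tag{3}$$

PROOF. For $\gamma\ge0$ put $u=e^{-\gamma}$ and $\nu_\gamma(x)=u^{|x|}/(1+u)^n$. For a distribution $\mu$ define
$$F(\mu,\beta,\gamma)=(\beta+\gamma)\,\mathrm E_\mu r-\mathrm{KL}(\mu\|\nu_\gamma),$$
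where KL denotes relative entropy.

Consider one iteration at inverse temperature $\beta\ge\gamma$, with transition matrix $P$. Put
$$p=e^{-\beta},\qquad \varepsilon=1-p/u,\qquad \Delta=(1+u)\varepsilon/n,\qquad \pi(x)=u^{|x|}(pu)^{-r(x)}.$$
Then $F=-\sum_x\mu(x)\ln(\mu(x)/\pi(x))-n\ln(1+u)$.

Let $y$ arise from $x$ by an insertion. If it is pivotal, then $\pi(y)=\pi(x)/p$, and the flows of $\pi$ between $x$ and $y$ cancel. If it is free, then $\pi(y)=u\pi(x)$, and the net flow from $y$ to $x$ is $\varepsilon\pi(y)/n=\varepsilon u\pi(x)/n$. Every $x$ has at most $n-|x|$ free insertions and at least $|x|-r(x)$ free deletions. Therefore
$$\frac{(\pi P)(x)}{\pi(x)}\le1+\frac\varepsilon n\big(u(n-|x|)-|x|+r(x)\big)\le\exp\big(\varepsilon u-\Delta(|x|-r(x))\big).$$
With $\mu'=\mu P$, the log-sum inequality gives $\sum\mu'\ln(\mu'/\pi P)\le\sum\mu\ln(\mu/\pi)$. Consequently
$$F(\mu',\beta,\gamma)\ge F(\mu,\beta,\gamma)-\varepsilon u+\Delta\,\mathrm E_{\mu'}(|x|-r).$$

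Now replace $\gamma$ by $\gamma'=\gamma+\Delta$ and put $u'=e^{-\gamma'}$. We still have $\gamma'\le\beta$, since $\Delta\le\varepsilon\le\beta-\gamma$. The replacement subtracts $\Delta\,\mathrm E_{\mu'}(|x|-r)$ from $F$ and adds
$$n\ln\frac{1+u}{1+u'}\ge\frac{n(u-u')}{1+u}\ge\frac{n\Delta u'}{1+u}=\varepsilon u'.$$
Thus
$$F(\mu',\beta,\gamma')\ge F(\mu,\beta,\gamma)-(u-u').$$

Start with the uniform distribution and $\beta=\gamma=0$, where $F=0$. Alternately raise $\beta$ to its next value $\beta_t$ and perform iteration $t$, updating $\gamma$ as above. While $\beta$ is raised, $F$ grows at rate $R(\beta)$. The losses $u-u'$ sum to at most 1. So for every $\beta$ there is a $\gamma\in[0,\beta]$ with
$$W(\beta)-1\le(\beta+\gamma)R(\beta)-\mathrm{KL}(\mu\|\nu_\gamma),$$
where $\mu$ is the law of $x_{t(\beta)}$. This proves (2), and it proves (3) when $\gamma\le z$.

If $\gamma>z$, apply the variational inequality $\mathrm{KL}(\mu\|\nu)\ge\mathrm E_\mu g-\ln\mathrm E_\nu e^g$ to $g=(\gamma-z)|x_I|$. It gives
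$$\mathrm{KL}(\mu\|\nu_\gamma)\ge(\gamma-z)(R(\beta)-h)-|I|e^{-z},$$
and (3) follows again. □

Put $\beta^*=\max\{a,\Lambda\}$, so that $\beta^*/a\le D$. Only the range $[a,\beta^*]$ can cost more than a constant factor.

**LEMMA 4.** *We have $R(\beta)\ge\mathrm{OPT}/4$ for $\beta\le a$, and*
$$\mathrm E\,r_\infty\ge\frac{W(\beta^*)-2}{8\beta^*}.$$

PROOF. If $\beta\le a$, then all iterations before $t(\beta)$ have $p_t\ge1/e$. By Lemma 1 each position of a fixed optimal solution is selected with probability at least $1/(1+e)>1/4$. This proves the first claim.

For the second we may assume $W(\beta^*)\ge2$. Suppose that $\tau\le n$. At most $r(x)$ deletions are pivotal, so $\mathrm E\,r(x_{t+1})\ge(1-p_t/n)\,\mathrm E\,r(x_t)$. We have $1-p_t/n\ge4^{-p_t/n}$, and $\sum_{t\ge t(\beta^*)}p_t/n\le1$ by (1). Hence $\mathrm E\,r_\infty\ge R(\beta^*)/4$, and (2) applies.

Suppose that $\tau>n$. Use (3) with all positions, $h=0$ and $z=\Lambda$. It shows that $H=(W-2)/(\beta+\Lambda)$ satisfies $H\le R$. So $H'=(R-H)/(\beta+\Lambda)\ge0$, and $\mathrm E\,r_\infty=\lim_{\beta\to\infty}R(\beta)\ge H(\beta^*)$. □

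**THEOREM 1.** *For any two strings and any $T_0$ and $\alpha$, Simulated Annealing with $f_{\rm lcs}$ satisfies $\mathrm E\,r_\infty\ge\mathrm{OPT}/(128\sqrt D)$.*

PROOF. Since $r_\infty\ge1$, we may assume $\mathrm{OPT}\ge16$. Lemma 4 gives $W(a)-1\ge a\,\mathrm{OPT}/8$. By (2) the function $(W(\beta)-1)/\sqrt\beta$ is nondecreasing. Hence $W(\beta^*)-2\ge\sqrt{a\beta^*}\,\mathrm{OPT}/16$. Apply Lemma 4 once more. □

For both lower bounds we assume
$$T_0\le2^n,\qquad\tau\le e^{\sqrt n},\qquad D\ge D_0,\tag{4}$$
where $D_0$ is a sufficiently large absolute constant. Then $n$ and $\tau$ are large too. We write $\ell=\ln\tau$, so that $\Lambda\le\ell+1$.

For $a\le s\le\Lambda/5$, the *window at $s$* is the set of times with $s\le\beta_t\le s+1$. It spans at least $n\tau/\ell$ iterations. It ends at most $n\tau\ell$ iterations after $t(1)$ and at most $n^2\tau$ iterations after time 0. By Markov's inequality, the probability that the hypotheses of Lemma 2(a) hold throughout the window and $U$ does not visit 0 is at most
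$$\ell\exp\big(\ln m+\lambda+2b(s+1)-\ell\big).\tag{5}$$

Both instances have $\mathrm{OPT}\le n^{2/3}/2$, and in both $A$ contains a *long run* of at least $n/2$ equal letters. We require:

**(E0)** Until the end of the last window, at least $n^{2/3}$ positions of the long run are selected.

By Lemma 1 with $p=n^{-1/4}$ and $m=\lfloor n/2\rfloor$, this fails with probability at most $1/\tau$. It implies $f_{\rm lcs}\le0$ until the end of the last window.

Each proof lists further requirements, and we stop at the first violation of any of them. A requirement to visit 0 in a window is checked at the last time of that window. When bounding the probability that a given requirement is violated first, we may therefore assume that all of them have held so far.

The first instance offers a sequence of alternatives, each slightly shorter than the previous one but with many more representations. As a rough guide, suppose that alternative $j$ has length $K_j$ and is abandoned at $\beta=s_j$. Leaving it takes about $ne^{2s_j(K_j-K_{j+1})}$ iterations, and returning takes about $ne^{K_j(s_j-s_{j-1})}$. We make the first quantity just smaller than $n\tau$ and the second just larger. This suggests $s_j\approx j^2$ and $K_j\approx\ell/(2j)$.

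**THEOREM 2.** *Under (4) there are two strings, with $|A|=n$ and $O(\sqrt\Lambda)$ different letters, on which $\max_tf_{\rm lcs}(x_t)=O(\mathrm{OPT}/\sqrt D)$ with probability at least $1-e^{-\sqrt\ell}$.*

PROOF. *The instance.* Fix a large absolute constant $C$, and take $D_0$ large in terms of $C$. Put
$$\eta(y)=y^{-1/2}+20y^2/\ell,\qquad\varphi(y)=60y^2/\ell-12y^{-1/2},$$
so that $y\varphi'(y)=6\eta(y)$. On $[C,2\sqrt\Lambda/C]$ both $\eta$ and $|\varphi|$ are as small as we wish, and their derivatives are $O(1/y)$. Define
$$y_0=C\sqrt a,\qquad y_{j+1}=y_j+(1-\eta(y_j))e^{-\varphi(y_j)}.$$
Let $L+1$ be the first index with $y_{L+1}>\sqrt\Lambda/C$. We use the sequence up to $y_{L+2}$, and its increments lie in $[0.9,1.1]$. Set
$$s_j=y_j^2e^{\varphi(y_j)},\qquad K_j=\lfloor\ell/(2y_j)\rfloor,\qquad m_j=\lceil50\ell e^{s_{j-1}}\rceil .$$
For $1\le j\le L$ we have $a\le s_j\le\Lambda/5$, and window $j$ is the window at $s_j$. Also $m_1+\dots+m_L\le n/2$. Take
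$$A=X_1^{m_1}\cdots X_L^{m_L}Z^{\,n-m_1-\dots-m_L},\qquad B=Z^{4K_L}X_L^{K_L}\cdots X_1^{K_1}Y^n .$$
Let $U_j$ and $U_Z$ count the selected letters $X_j$ and $Z$. A common subsequence uses only one kind of letter, so
$$r=\max\big\{\min(U_1,K_1),\dots,\min(U_L,K_L),\min(U_Z,4K_L)\big\}.$$
We have $K_1/K_L=\Omega(\sqrt D)$ and $\mathrm{OPT}=K_1\le\ell$.

*The requirements.* Besides (E0) we require:

**(E1)** For $j<L$, we have $U_{j+1}\ge K_{j+1}$ from the start of window 1 to the end of window $j$.

**(E2)** For $i\le j\le L$, the count $U_i$ visits 0 in window $j$. From the first such visit it stays below $K_{j+2}$ until the end of window $j+1$, and forever if $j=L$.

**(E3)** After window $L$ we always have $U_Z>3K_L$.

Together they imply $f_{\rm lcs}\le4K_L$ at all times, which is the claim.

By Lemma 1 with $p=e^{-s_j-1}$, each case of (E1) fails with probability at most $(1+\tau\ell^2)2^\ell e^{-4.5\ell}\le\tau^{-2}$.

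For (E3), note that after window $L$ all $U_i$ are below $K_L$. Hence Lemma 2(c) applies to $Z$ with $K=4K_L$ and $d=K_L$. Here $4K/n\le n^{-1/3}$ and $d-1\ge\ell/(3y_L)\ge9\ell/\ln n$. The failure probability is at most $1/\tau$.

For (E2), fix $i\le j$ and write $y=y_j$ and $\eta=\eta(y_j)$. The derivative of $y^2e^{\varphi(y)}$ is $2ye^{\varphi(y)}(1+3\eta(y))$. Since $\eta$ is small and at least $y^{-1/2}$,
$$s_j-s_{j-1}=2y(1+3\eta)(1-\eta)(1+O(1/y))\ge2y(1+3\eta/2).$$
In particular the windows are disjoint. As $m_i\le m_j$, we may use
$$\lambda=m_je^{-s_j}\le51\ell\,e^{-2y(1+3\eta/2)}.$$

*Visiting 0.* During window $j$, the letter $X_{j+1}$ (or $Z$, if $j=L$) contributes at least $K_{j+1}$ to the maximum defining $r$. So pivotal flips of $X_j$ have levels in $(K_{j+1},K_j]$. For $i<j$, (E2) for $j-1$ gives $U_i<K_{j+1}$, and all flips of $X_i$ are free. In both cases we can use
$$b=K_j-K_{j+1}\le\frac{\ell(y_{j+1}-y_j)}{2y_j^2}+1=\frac{(1-\eta)\ell}{2s_j}+1 .$$
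It follows that
$$\ln m_i+\lambda+2b(s_j+1)\le(1-\eta)\ell+3s_j+\big[\ell/s_j+\lambda+2+\ln(51\ell)\big].$$
Here $3s_j\le10y^2$. The bracket is at most $\ell/(2\sqrt y)$, because $C\le y\le\sqrt\ell$. So the right side is at most $(1-\eta/2)\ell$, and (5) is at most $\ell e^{-\eta\ell/2}$.

*Not returning.* Put $K=K_{j+2}=\frac\ell{2y}(1-O(1/y))$. During the period in (E2), the letter $X_{j+2}$ (or $Z$, if $j+2>L$) contributes at least $K$. Thus flips of $X_i$ of level at most $K$ are free. Moreover
$$K\ln\frac K{e\lambda}\ge\ell\,\big(1-O(1/y)\big)\Big(1+\frac{3\eta}2-\frac{\ln(300y)}{2y}\Big)\ge(1+\eta)\ell .$$
Lemma 2(b) bounds the failure probability by $2\ell e^{-\eta\ell}$.

There are at most $L^2\le\ell$ pairs $(i,j)$, and always $\eta\ell\ge\ell^{3/4}$. All failure probabilities therefore sum to at most $e^{-\sqrt\ell}$. □

On this instance $r(x_0)=\mathrm{OPT}$ with probability at least $1-\tau^{-2}$, by Lemma 1. Randomised Local Search, which rejects all worsenings, then finds an exact optimum. The whole loss is caused by annealing.

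## 5. FURTHER RESULTS FOR FIXED ALPHABETS

Theorem 2 uses a growing alphabet. We first show that this is necessary.

**THEOREM 3.** *For two strings over $\sigma$ letters and any $T_0$ and $\alpha$, Simulated Annealing with $f_{\rm lcs}$ satisfies $\mathrm E\,r_\infty\ge c_\sigma\,\mathrm{OPT}/(\ln D)^{\sigma-1}$, where $c_\sigma>0$ depends only on $\sigma$.*

PROOF. Order the letters so that their numbers of occurrences in $A$ satisfy $n_1\le\dots\le n_\sigma$. Let $w_l$ be the smaller of the numbers of occurrences of letter $l$ in $A$ and in $B$. Put
$$\delta=\frac1{16(2+\ln(16\sigma))},\qquad Q=\frac{2\ln D}\delta\ge2 .$$
Choose $i$ maximising $w_iQ^i$, and let $w=w_i$. Then
$$\mathrm{OPT}\le\sum_lw_l\le\sigma Q^{\sigma-1}w,\qquad h:=\sum_{l>i}w_l\le\frac{2w}Q=\frac{\delta w}{\ln D}.$$
It suffices to show $\mathrm E\,r_\infty\ge\delta w/8$. We may assume $w\ge16$. By Lemma 4 it remains to show $W(\beta^*)-2\ge\delta w\beta^*$.

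For $\beta\le\ln(n_i/w)$, choose $w$ disjoint groups of $\lfloor n_i/w\rfloor\ge e^\beta/2$ occurrences of letter $i$. By Lemma 1, each group is occupied at time $t(\beta)$ with probability at least $1/3$. Hence $R(\beta)\ge w/3$. Together with Lemma 4 this gives
$$W(\beta)\ge\beta w/4\qquad\text{for }\beta\le\beta':=\max\{a,\ln(n_i/w)\}.$$
If $\beta^*\le\beta'$, we are done.

Otherwise let $I$ be the set of positions of the letters $1,\dots,i$, and let $z=\beta'+\ln(16\sigma)$. Then $r(x)\le|x_I|+h$ and $1+|I|e^{-z}\le w/8$. By (3), the function $H=(W-w/8)/(\beta+z)$ satisfies $H\le R+h$. Therefore
$$H'=\frac{R-H}{\beta+z}\ge-\frac h\beta .$$
Since $H(\beta')\ge2\delta w$, we obtain $H(\beta^*)\ge2\delta w-h\ln D\ge\delta w$. This gives the required bound. □

For two letters this is tight. In the next instance, a fixed number of letters $X$ retreats to ever longer runs and gives up a block of letters $Y$ at each step. The block lengths form a harmonic series.

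**THEOREM 4.** *Under (4) there are two binary strings, with $|A|=n$, on which $\max_tf_{\rm lcs}(x_t)=O(\mathrm{OPT}/\ln D)$ with probability at least $1-e^{-\sqrt\ell}$.*

PROOF. *The instance.* Put $k=40\lceil\ell\rceil$, $j_0=\lceil a\rceil$, $L=\lfloor\Lambda/100\rfloor$ and $\varepsilon=10^{-7}$. For $j_0\le j\le L$, window $j$ is the window at $20j$, and
$$M_j=\lceil30k\,e^{20(j-1)}\rceil,\qquad b_j=\lfloor\ell/(100j)\rfloor .$$
Take
$$A=X^{m_{L+1}}\,Y^{b_L}X^{m_L}\cdots Y^{b_{j_0}}X^{m_{j_0}},\qquad B=Y^nX^k,$$
where $m_{j_0}+\dots+m_j=M_j$ for $j\le L$ and $m_{L+1}$ makes $|A|=n$. Let $M_{L+1}$ be the total number of letters $X$ in $A$. We have $M_L\le\min\{n^{3/4},\tau\}$ and $m_{L+1}\ge n/2$. Furthermore $\mathrm{OPT}=O(\ell\ln\ell)$ and
$$\mathrm{OPT}\ge\sum_jb_j\ge\frac\ell{100}\ln\frac L{j_0}-L=\Omega(k\ln D).$$

We refer to $X^{m_j}$ as run $j$ and to $Y^{b_j}$ as block $j$. Let $U_j$ count the selected letters in the runs with index at most $j$. Let $V_j$ do the same for the blocks, with $V_j=0$ for $j<j_0$. A common subsequence consists of letters $Y$ followed by at most $k$ letters $X$, so
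$$r=\max_{j_0\le j\le L+1}v_j,\qquad v_j=V_L-V_{j-1}+\min\{k,U_j\}.$$

*The requirements.* Besides (E0) we require, for $j_0\le j\le L$:

**(F1)** If $j<L$, then $U_{j+1}>k$ from the start of the first window to the end of window $j$.

**(F2)** $U_j$ visits 0 in window $j$, first at time $t_j$, and stays below $k/4$ afterwards.

**(F3)** $V_{j-1}$ visits 0 in window $j$ and stays below $k/4$ from the first such visit on.

**(F4)** After window $L$ we always have $U_{L+1}>3k/4$.

As long as no requirement is violated, the following holds.

$(*)$ *From time $t_j$ on, the terms $v_i$ with $i\le j$ can be omitted from the maximum, at the current point and at all its neighbours.*

It suffices to check this for the largest $j$ whose time $t_j$ has been reached. If $j<L$, window $j+1$ has then not ended. Put $j'=\min\{j+2,L+1\}$. By (E0), (F1) and (F4) we have $U_{j'}>3k/4$. By (F3) we have $V_{j-2}<k/4$, so $V_{j'-1}\le k/4+3\ell/100\le k/3$. Hence $v_{j'}\ge V_L+5k/12$. For $i\le j$, (F2) gives $v_i\le V_L+k/4$. The gap is at least 2, which proves $(*)$.

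In particular $r=\min\{k,U_{L+1}\}$ from $t_L$ on. So the requirements imply $f_{\rm lcs}\le k$ at all times, which is the claim.

Each case of (F1) fails with probability at most $\tau^{-2}$ by Lemma 1, since $M_{j+1}e^{-20j-1}/4\ge2.7k$. The same bound holds for (F4), by $(*)$ and Lemma 2(c) with $K=k$ and $d=k/4$.

*Visiting 0.* In window $j$ use $\lambda=M_je^{-20j}\le\varepsilon k$. The terms $v_i$ with $i<j$ can be omitted. Those with $i>j$ are unchanged by flipping an $X$, because $U_{j+1}>k$. A pivotal flip counted by $U_j$ must therefore have a level $l\le k$ at which $v_j>v_{j+1}$. This forces $l>k-b_j$. Since
$$\ln M_j+\lambda+2b_j(20j+1)\le\Lambda/5+\ln(31k)+\varepsilon k+0.42\ell\le0.7\ell,$$
(5) bounds the probability that $U_j$ misses 0 by $\ell\tau^{-0.3}$.

The blocks counted by $V_{j-1}$ contribute only to terms $v_i$ with $i<j$. By $(*)$ their flips are free from window $j$ on. They have at most $M_j$ positions, so the same bound holds for $V_{j-1}$ missing 0. By Lemma 2(b), $V_{j-1}$ subsequently reaches $k/4$ with probability at most $(\tau+1)k(4e\varepsilon)^{k/4}\le\tau^{-2}$.

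*Not returning.* It remains to show that $U_j$ stays small after $t_j$. By $(*)$, all insertions into runs with index at most $j+1$ have the same acceptance probability. The same holds for all deletions from these runs. All these flips are free when $U_{j+1}\ge2k$. We claim that
$$\Phi=2^{U_j}(1+\varepsilon)^{\max\{0,\,2k-U_{j+1}\}}$$
has nonpositive drift whenever $U_j>k/20$.

Suppose that $U_{j+1}<2k$. An accepted insertion into these runs increases $U_j$ with conditional probability at most $M_j/(M_{j+1}-2k)\le\varepsilon$. It thus multiplies $\Phi$ by at most 1 in expectation. An accepted deletion multiplies $\Phi$ in expectation by
$$(1+\varepsilon)\Big(1-\frac{U_j}{2U_{j+1}}\Big)\le(1+\varepsilon)\Big(1-\frac1{80}\Big)<1 .$$
Suppose instead that $U_{j+1}\ge2k$. Then the drift is at most $(\Phi/n)(\lambda+2k\varepsilon-U_j/2)<0$. This proves the claim about $\Phi$.

Each time $U_j$ rises to $k/20+1$, it therefore reaches $k/4$ before returning to $k/20$ with probability at most $2^{1-k/5}e^{2k\varepsilon}\le\tau^{-5}$.

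Every such attempt starts with an insertion counted by $U_j$. By (1), the expected number of free insertions of this kind after $t_j$ is at most $M_j(\tau+1)$. The number of pivotal insertions after $t_j$ exceeds that of pivotal deletions by at most $\mathrm{OPT}$. The latter number has expectation at most $\mathrm{OPT}\cdot(\tau+1)$, again by (1). So the expected number of attempts is at most $3\tau^2$, and one succeeds with probability at most $3\tau^{-3}$.

Summing over the at most $\ell$ values of $j$ gives a total failure probability below $e^{-\sqrt\ell}$. □

**COROLLARY 1.** *Let $T_0\le2^n$ and $\tau\le e^{\sqrt n}$. The worst-case approximation ratio of Simulated Annealing with $f_{\rm lcs}$ on two strings, the shorter of length $n$, is $\Theta(\sqrt D)$ over arbitrary alphabets and $\Theta(\log D)$ over the binary alphabet.*

PROOF. The upper bounds are Theorems 1 and 3. For $D<D_0$ the lower bounds hold because every ratio is at least 1. For $D\ge D_0$ use Theorems 2 and 4. Their failure events contribute at most $e^{-\sqrt\ell}\,\mathrm{OPT}=O(\mathrm{OPT}/D)$ to the expectation, since $D\le\ell+3$. □

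## 6. CONCLUSIONS

For two strings and $f_{\rm lcs}$, the two parameters affect the order of the worst-case ratio only through $D$, throughout the range $T_0\le2^n$, $\tau\le e^{\sqrt n}$. A hotter start or slower cooling never decreases $D$. For slow cooling the bound $2-\varepsilon$ of [11] is off by an unbounded factor, already on binary strings. The very low initial temperatures that are set aside in [11], because they cannot leave local optima efficiently, give a constant ratio.

These results describe the search process and are not practical advice. Evaluating $f_{\rm lcs}$ already requires a longest common subsequence computation, and the constants in the lower bounds are large. The proof of Theorem 1 uses nothing specific to strings, however. It applies to any family of sets closed under taking subsets, with $r(x)$ the size of a largest member contained in $x$.

For fixed $\sigma\ge3$ the ratio lies between $\log D$ and $\log^{\sigma-1}D$ up to constants, and its order remains open. It is also open what happens with three or more strings. There $f_{\rm lcs}$ is defined through a minimum of pairwise values, and more than $r(x)$ deletions can be pivotal.
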